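# DIMENSION-FREE CONDITIONS FOR MINIMAL CP-RANK AND REGULAR SIMPLICES IN ISOTROPIC CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

The cp-rank of a completely positive matrix of rank $k\ge2$ lies between $k$ and $k(k+1)/2-1$, and pivoting reduces any given factorization to the upper bound. This paper gives conditions under which the lower bound is attained, with constants independent of the order and the rank. We prove that if a non-negative log-concave random vector has mean $b$ and covariance matrix $\Sigma$, then the cp-rank of $bb^T+s\Sigma$ equals its rank for $0\le s\le c$, where $c>0$ is an absolute constant. Geometrically, every convex body in $\mathbb R^d$ has an equal-weight cubature formula of degree two with the minimal number $d+1$ of nodes, all lying in a fixed dilate of the body about its centroid. For arbitrary log-concave distributions the constants rely on the recent proof of the Kannan–Lovász–Simonovits conjecture. Two criteria in purely matrix terms are obtained without it. The main tool is a theorem which finds an orthogonal matrix in a fixed dilate of any closed convex set of large square matrices that contains zero and lies close, in operator norm, to a typical Gaussian matrix. The case $s=1$ is not settled.

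**Keywords:** completely positive matrices, cp-rank, log-concave distributions, minimal cubature formulas, orthogonal matrices

## 1. Introduction

A matrix $A\in\mathbb R^{n\times n}$ is *completely positive* if $A=BB^T$ for some entrywise non-negative $B$. Its *cp-rank* is the smallest number of columns that such a factor can have. This number is at least $k=\operatorname{rank}A$. We say that $A$ has *minimal cp-rank* if it is completely positive and equality holds. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order.

Completely positive matrices are the second moment matrices of non-negative random vectors. A short factorization replaces such a vector by one taking few values. It is thus closely related to a cubature formula of degree two with few nodes in a prescribed convex set.

Hannah and Laffey (1983) bounded the cp-rank by $k(k+1)/2$. Barioli and Berman (2003) showed that the exact maximum for $k\ge2$ is $k(k+1)/2-1$. Li, Kummert and Frommer (2004) reached this bound constructively. They change the weights of the given columns by simplex pivots, bring in one more column from the cone that these generate, and then absorb it into the others. Quadratic growth persists in terms of the order (Bomze *et al.*, 2015; Lavi, 2026).

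Less is known about the lower end of the range. Minimal cp-rank means that one orthogonal $k\times k$ matrix moves all Gram vectors of $A$ into the non-negative orthant; see (Groetzner and Dür, 2020) for algorithms built on this view. So and Xu (2013) gave a sufficient condition which confines these vectors to the circular cone inscribed in the orthant. For $A=bb^T+\Sigma$, that argument needs $\Sigma_{ii}$ to be at most of order $b_i^2/k$. A random rotation relaxes this to order $b_i^2/\log n$.

The situation in cubature is similar. Formulas of degree two with $d+1$ nodes in $\mathbb R^d$ are classical (Thacher, 1957; Stroud, 1960), but their nodes may lie far outside the region. For a general convex body, the inscribed ball places them in a dilate by a factor of order $\sqrt d$. A random rotation, combined with the mean norm estimate of Bizeul and Klartag (2025), reduces the factor to a power of $\log d$. Already for the cube, a random rotation needs a factor of order $\sqrt{\log d}$. Tchakaloff's theorem (1957) keeps the nodes inside, at the price of quadratically many.

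We remove the dependence on the dimension while keeping the minimal number of terms. There is an absolute constant $c>0$ such that, for every log-concave random vector in $\mathbb R^n_+$ with mean $b$ and covariance matrix $\Sigma$,

$$\text{cp-rank}\,(bb^T+s\Sigma)=\operatorname{rank}(bb^T+s\Sigma),\qquad 0\le s\le c. \tag{1}$$

Thus the average of any $L\ge1/c$ independent copies has a second moment matrix of minimal cp-rank. The underlying geometric fact is that every convex body with centroid $0$ and identity covariance contains a centred regular simplex of circumradius $c\sqrt d$. The ball shows that this order is optimal.

We first prove these statements with constants depending only on a Poincaré constant. They become absolute by the Kannan–Lovász–Simonovits (KLS) conjecture, whose proof is presented in the preprint (Bizeul *et al.*, 2026). The following two consequences do not use that result.

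- For every $B\ge0$, the matrix $BB^T+C\,bb^T$ has minimal cp-rank, where $b$ is the sum of the columns of $B$ and $C$ is an absolute constant.
- If $b>0$ and $0\preceq\Sigma\preceq c\operatorname{diag}(b)^2$, then $bb^T+\Sigma$ has minimal cp-rank. Only the value of $c$ can be improved here.

The proof starts from a random orthogonal matrix and corrects it by a convergent sequence of small rotations. The corrections exist because of a trace norm estimate (Lemma 3), which is the main new ingredient. It is modelled on the splitting theorem of Kashin (1977) and on the low $M^*$-estimate (Pajor and Tomczak-Jaegermann, 1986). The iteration is that of Graves (1950), and Lyubarskii and Vershynin (2010) used a related one for a single vector. Zakharov (2023) found orthonormal bases in subsets of the sphere of measure close to one, whereas the sets arising here may have exponentially small measure.

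Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line. The Euclidean norm is $|\cdot|$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\langle M,N\rangle=\operatorname{tr}M^TN$. The symbol $\operatorname{dist}$ always refers to the operator norm.

## 2. First Reduction Step

We begin by turning the factorization problem into a geometric one. Call $x_0,\dots,x_d\in\mathbb R^d$ an *isotropic simplex* if

$$\sum_{i=0}^d x_i=0,\qquad \frac1{d+1}\sum_{i=0}^d x_ix_i^T=I. \tag{2}$$

This says that the square matrix with columns $(1,x_i)/\sqrt{d+1}$ is orthogonal. Equivalently, $\langle x_i,x_j\rangle=(d+1)\delta_{ij}-1$, so the points form a centred regular simplex of circumradius $\sqrt d$. The number $\theta=(1+\sqrt{d+1})/d\in(0,3)$ satisfies $d\theta^2-2\theta-1=0$. Hence

$$q_i=\frac{x_i+\theta x_0}{\sqrt{d+1}},\qquad i=1,\dots,d, \tag{3}$$

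is an orthonormal basis.

**Lemma 1.** *Let $b\in\mathbb R^n_+$ and let $T\in\mathbb R^{n\times d}$ have rank $d\ge1$. If the set $\{y: b+20Ty\ge0\}$ contains the unit ball and an isotropic simplex, then $A=bb^T+TT^T$ has minimal cp-rank.*

*Proof.* By (2),

$$A=\frac1{d+1}\sum_{i=0}^d(b+Tx_i)(b+Tx_i)^T, \tag{4}$$

and $b+Tx_i\ge0$. If $b$ is outside the range of $T$, then $\operatorname{rank}A=d+1$ and we are done.

Otherwise $\operatorname{rank}A=d$, and one column has to be absorbed. The hypothesis excludes $b=0$, so $b=\rho Tz$ with $|z|=1$ and $\rho>0$. Taking $y=-z$ shows that $\rho\ge20$. Let $Q$ have the columns (3) and put $g=Q^Tz$. Let $p$ be the unit vector proportional to $(|g_i|+d^{-1/2})_i$. Then

$$|g_i|\le2p_i,\qquad d^{-1/2}\le2p_i .$$

We choose an orthogonal $U$ with $Up=g$. If $\langle p,g\rangle\le0$, take the reflection with normal $p-g$. Otherwise take the reflection with normal $p+g$, followed by the one with normal $g$. A reflection with normal $w$ moves $e_i$ by $2|w_i|/|w|$, and the vector $p\mp g$ used here has length at least $\sqrt2$. In both cases, therefore,

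$$|Ue_i-e_i|\le(3\sqrt2+4)p_i\le9p_i .$$

Put $\gamma=\sqrt{1+\rho^2}-1$ and $B=T(I+\gamma zz^T)QU$. Then $B$ has $d$ columns and $BB^T=T(I+\rho^2zz^T)T^T=A$. Since $z^TQU=p^T$ and $\gamma/\rho\ge19/20$,

$$Be_i=Tq_i+TQ(Ue_i-e_i)+\frac\gamma\rho\,p_ib\ \ge\ \Big(-\frac8{20}-\frac9{20}+\frac{19}{20}\Big)p_ib\ \ge\ 0. \qquad ∎$$

Fix an isotropic simplex $v_0,\dots,v_d$. For a closed convex set $K\subset\mathbb R^d$ containing $0$, define

$$\mathcal M(K)=\{M\in\mathbb R^{d\times d}: Mv_i\in K\text{ for }i=0,\dots,d\}. \tag{5}$$

This set is closed and convex and contains $0$. Every orthogonal matrix in it yields an isotropic simplex in $K$.

## 3. Orthogonal Matrices in Convex Sets

In this section $G$ is a $d\times d$ matrix with independent $N(0,1/d)$ entries, and $O$ is uniformly distributed on the orthogonal group. We show that $YO^T$ is far from symmetric, first for one matrix $Y$ and then for a whole set of them. Duality and iteration then give Theorem 1. Write

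$$\Delta Y=YO^T-OY^T,\qquad w(\mathcal Y)=\mathbb E\sup_{Y\in\mathcal Y}\langle Y,G\rangle .$$

Two known results are needed.

**(a)** Let $d\ge3$, let $W$ be uniform on either component of the orthogonal group, and let $f$ be 1-Lipschitz for $\|\cdot\|_F$. Then $\mathbb P(|f(W)-\mathbb Ef(W)|\ge t)\le2e^{-cdt^2}$ (Meckes, 2019, Ch. 5).

**(b)** For every non-empty bounded $\mathcal Y\subset\mathbb R^{d\times d}$ there are sets $\mathcal N_0,\mathcal N_1,\dots$, with at most $2^{2^\ell}$ elements in $\mathcal N_\ell$, such that

$$\sum_{\ell\ge0}2^{\ell/2}\min_{Y'\in\mathcal N_\ell}\|Y-Y'\|_F\le C\sqrt d\,w(\mathcal Y)\qquad\text{for all }Y\in\mathcal Y .$$

This is the majorizing measure theorem (Talagrand, 2014, Thm. 2.4.1).

Singular values are listed in decreasing order and continued by zeros. For real $t>0$ we put $\sigma_t=\sigma_{\lceil t\rceil}$. With this convention, Weyl's inequality and the definitions of the norms give

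$$\sigma_{t+u}(M+N)\le\sigma_t(M)+\sigma_u(N),\qquad \sigma_t(M)\le\frac{\|M\|_F}{\sqrt t},\qquad \|M\|_1=\int_0^\infty\sigma_t(M)\,dt. \tag{6}$$

**Lemma 2.** *There is an absolute constant $c_1>0$ with the following property. For $d\ge3$, a fixed $Y\in\mathbb R^{d\times d}$ and an integer $1\le r\le d/2$, the inequality*

$$\sigma_r(Y)\le16\,\sigma_{r/400}(\Delta Y) \tag{7}$$

*fails with probability at most $2e^{-c_1dr}$.*

*Proof.* We may assume that $\sigma_r(Y)>0$. Let $Y=UDV^T$ be a singular value decomposition. Then $W=U^TOV$ is uniformly distributed and $U^T(\Delta Y)U=DW^T-WD$. We condition on the sign of $\det W$.

Partition all matrices after the $r$-th row and column, with $D=\operatorname{diag}(D_1,D_2)$. The lower left block of $DW^T-WD$ is $FD_1$, where

$$F=D_2W_{12}^TD_1^{-1}-W_{21}.$$

As $\|D_2\|\,\|D_1^{-1}\|\le1$, we have $\|F\|\le2$ and $\|F\|_F\le2\sqrt r$. For the same reason, $\|F\|_F$ is a 2-Lipschitz function of $W$.

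We have $\mathbb EW_{ij}^2=1/d$. Also $\mathbb EW_{ij}W_{ji}=0$ for $i\ne j$, as one sees by changing the signs of row $i$ and of a row other than $i$ and $j$. Hence $\mathbb E\|F\|_F^2\ge r(d-r)/d\ge r/2$, and so $\mathbb E\|F\|_F\ge\sqrt r/4$. By (a), $\|F\|_F\ge\sqrt r/8$ outside an event of probability at most $2e^{-c_1dr}$.

Suppose this holds, and let $\nu$ be the number of singular values of $F$ that are at least $1/16$. Then $4\nu+r/256\ge r/64$, so $\nu\ge r/400$. Passing to a submatrix does not increase singular values. Consequently,

$$\sigma_{r/400}(\Delta Y)\ge\sigma_{r/400}(FD_1)\ge\sigma_r(Y)/16. \qquad ∎$$

The exponent $dr$ grows with the index of the singular value. Later singular values can therefore be controlled on finer nets, and (b) sums the resulting errors without a logarithmic loss.

**Lemma 3.** *There are absolute constants $C_1\ge1$ and $d_0$ such that, for $d\ge d_0$ and every non-empty bounded $\mathcal Y\subset\mathbb R^{d\times d}$, with probability at least $3/4$,*

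$$\|Y\|_1\le C_1\big(\|\Delta Y\|_1+w(\mathcal Y)\big)\qquad\text{for all }Y\in\mathcal Y. \tag{8}$$

*Proof.* Let $r$ run over those of the numbers $\frac12,1,2,4,\dots$ which do not exceed $d/2$. Lemma 2 also holds for $r=\frac12$, where (7) is the same inequality as for $r=1$.

Let $\kappa$ be the power of two in $(c_1d/4,\,c_1d/2]$. For large $d$ we have $\kappa\ge2$, so $\kappa r=2^{\ell(r)}$ with integers $\ell(r)\ge0$. Take the sets from (b). The probability that (7) fails for some $r$ and some member of $\mathcal N_{\ell(r)}$ is at most

$$\sum_r2^{\kappa r}\cdot2e^{-c_1dr}\le2\sum_re^{-c_1dr/2}\le\frac14,$$

provided that $d_0$ is large. Assume that no such failure occurs.

Given $Y\in\mathcal Y$, let $Y_r$ be a nearest member of $\mathcal N_{\ell(r)}$ and put $\delta_r=\|Y-Y_r\|_F$. By (b),

$$\sum_r\sqrt r\,\delta_r\le C\sqrt{d/\kappa}\;w(\mathcal Y)\le Cw(\mathcal Y).$$

From (6), (7) and $\|\Delta M\|_F\le2\|M\|_F$ we obtain

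$$\sigma_{2r}(Y)\le\sigma_r(Y_r)+\frac{\delta_r}{\sqrt r}\le16\,\sigma_{r/400}(\Delta Y_r)+\frac{\delta_r}{\sqrt r}\le16\,\sigma_{r/800}(\Delta Y)+\frac{C\delta_r}{\sqrt r}.$$

Multiply by $r$ and sum. Since $2r$ runs over all powers of two in $[1,d]$, the left-hand sides add up to at least $\|Y\|_1/2$. On the right,

$$\sum_rr\,\sigma_{r/800}(\Delta Y)\le1600\sum_r\int_{r/1600}^{r/800}\sigma_t(\Delta Y)\,dt\le1600\,\|\Delta Y\|_1 .$$

This proves (8). ∎

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $d\ge d_0$, and let $\mathcal K\subset\mathbb R^{d\times d}$ be closed and convex with $0\in\mathcal K$. If*

$$\mathbb E\operatorname{dist}(G,\mathcal K)\le\varepsilon_0,$$

*then $3\mathcal K$ contains an orthogonal matrix.*

*Proof.* Put $\Lambda=4C_1$, $\varepsilon=1/(6\Lambda^2)$ and $\varepsilon_0=\varepsilon/4$. We find a starting matrix, show that errors can be corrected there to first order, and then iterate.

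*The starting matrix.* In the polar decomposition $G=OP$, the factor $O$ is uniform and independent of $P$. By orthogonal invariance, $\mathbb EP=\alpha I$. Since $\mathbb E\operatorname{tr}P^2=d$ and $\mathbb E\operatorname{tr}P^4=2d+1$, Hölder's inequality gives $\alpha\ge3^{-1/2}>1/2$. Jensen's inequality now yields

$$\mathbb E\operatorname{dist}(O,2\mathcal K)\le\alpha^{-1}\,\mathbb E\operatorname{dist}(\alpha O,\mathcal K)\le2\varepsilon_0 .$$

Thus $\operatorname{dist}(O,2\mathcal K)\le\varepsilon$ with probability at least $1/2$.

Let $h(Y)=\sup_{M\in\mathcal K}\langle Y,M\rangle\in[0,\infty]$ and

$$\mathcal Y=\{Y:\|Y\|_1\le1,\ h(Y)\le1/\Lambda\}.$$

For $Y\in\mathcal Y$ we have $\langle Y,G\rangle\le1/\Lambda+\operatorname{dist}(G,\mathcal K)$, whence $w(\mathcal Y)\le2/\Lambda$. With probability at least $1/4$, the matrix $O$ satisfies both (8) and $\operatorname{dist}(O,2\mathcal K)\le\varepsilon$. Fix such an $O$.

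*The linear correction.* Consider the closed convex set

$$\mathcal D=\mathcal K+\{\Omega O:\Omega^T=-\Omega,\ \|\Omega\|\le1\}.$$

Its support function is $h(Y)+\frac12\|\Delta Y\|_1$. Let $\|Y\|_1=1$. Either $h(Y)>1/\Lambda$, or $Y\in\mathcal Y$ and (8) gives $\|\Delta Y\|_1\ge2/\Lambda$. In both cases the support function is at least $1/\Lambda$. Hence $\mathcal D$ contains the operator norm ball of radius $1/\Lambda$. In other words, every matrix $R$ can be written as

$$R=N+\Omega O,\qquad N\in\Lambda\|R\|\,\mathcal K,\quad \Omega^T=-\Omega,\quad \|\Omega\|\le\Lambda\|R\|. \tag{9}$$

*The iteration.* Start with $O_0=O=M_0+R_0$, where $M_0\in2\mathcal K$ and $\|R_0\|\le\varepsilon$. Given $O_j=M_j+R_j$, decompose $R_j=N_j+\Omega_jO$ according to (9), and set

$$O_{j+1}=e^{-\Omega_j}O_j,\qquad M_{j+1}=M_j+N_j,\qquad R_{j+1}=O_{j+1}-M_{j+1}. \tag{10}$$

Each $O_j$ is orthogonal, and

$$R_{j+1}=(e^{-\Omega_j}-I+\Omega_j)O_j+\Omega_j(O-O_j).$$

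For skew-symmetric $\Omega$ we have $\|e^{-\Omega}-I\|\le\|\Omega\|$ and $\|e^{-\Omega}-I+\Omega\|\le\|\Omega\|^2/2$. Suppose that $\|R_i\|\le2^{-i}\varepsilon$ for all $i\le j$. Then $\|O-O_j\|\le2\Lambda\varepsilon$, and therefore

$$\|R_{j+1}\|\le\Lambda2^{-j}\varepsilon\,\big(\tfrac12\Lambda\varepsilon+2\Lambda\varepsilon\big)\le2^{-j-1}\varepsilon .$$

By induction this bound holds for all $j$. The matrices $O_j$ thus converge to an orthogonal matrix, which is also the limit of the $M_j$. By convexity, $M_j\in(2+2\Lambda\varepsilon)\mathcal K\subset3\mathcal K$, and the last set is closed. ∎

## 4. Upper Bounds on the CP-Rank

We now verify the hypothesis of Theorem 1 for dilates of the sets (5), and then return to factorizations.

A random vector is *log-concave* if it has a log-concave density on the affine hull of its support. It is *isotropic* if it has mean $0$ and covariance matrix $I$. The *Poincaré constant* of $\xi$ is the least $\beta$ such that $\operatorname{Var}f(\xi)\le\beta\,\mathbb E|\nabla f(\xi)|^2$ for all Lipschitz $f$. The standard facts (c) and (d) can be found in (Brazitikos *et al.*, 2014; Bakry *et al.*, 2014).

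**(c)** Linear images and independent sums of log-concave vectors are log-concave. A real log-concave variable satisfies $\mathbb E\zeta^4\le C(\mathbb E\zeta^2)^2$. A density equal to $e^{-|x|^2/2}$ times a log-concave function has Poincaré constant at most $1$.

**(d)** A product of distributions with Poincaré constants at most $\beta$ has Poincaré constant at most $\beta$. Under such a distribution, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-ct/\sqrt\beta}$.

**(e)** Let $V_1,\dots,V_{2d}$ be independent copies of an isotropic vector $V\in\mathbb R^d$ with $\mathbb E|\langle u,V\rangle|^3\le27$ for all unit vectors $u$. With probability at least $1-1/d$,

$$\Big\|\sum_iV_iV_i^T\Big\|\le C\big(d+\max_i|V_i|^2\big).$$

This is a special case of the main theorem of Tikhomirov (2018).

**(f)** The Poincaré constants of all isotropic log-concave vectors are bounded by an absolute constant. This is the KLS conjecture; see (Bizeul *et al.*, 2026) for its proof.

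If $\xi$ is isotropic and log-concave and $|u|=1$, then (c) and Hölder's inequality give $\mathbb E\langle u,\xi\rangle_+=\frac12\mathbb E|\langle u,\xi\rangle|\ge c_0$, with an absolute $c_0>0$. Hence the support of $\xi$ contains the ball of radius $c_0$ about the origin.

The next lemma is a form of the central limit theorem in operator norm. The vector field $\tau$ in its proof is a Stein kernel, constructed as in (Courtade *et al.*, 2019).

**Lemma 4.** *For all $\beta\ge1$ and $\varepsilon>0$ there are $\lambda$ and $d_1$, depending only on $\beta$ and $\varepsilon$, with the following property. Let $d\ge d_1$, and let $\xi\in\mathbb R^d$ be isotropic and log-concave, with support $K$ and Poincaré constant at most $\beta$. Then*

$$\mathbb E\operatorname{dist}\big(G,\lambda\mathcal M(K)\big)\le\varepsilon .$$

*Proof.* Let $\xi_1,\dots,\xi_L$ be independent copies of $\xi$, and let $Z$ be an independent standard Gaussian vector. Put

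$$S=L^{-1/2}\sum_{l=1}^L\xi_l,\qquad W=S+Z,\qquad a(y)=\mathbb E[S\mid W=y],\qquad \varrho(y)=y-2a(y).$$

Then $a(y)\in\sqrt L\,K$ and $\varrho(W)=\mathbb E[Z-S\mid W]$. By (d), $W$ has Poincaré constant at most $2\beta$. The map $a$ is smooth, and its derivative is the conditional covariance matrix of $S$. By (c) this matrix lies between $0$ and $I$. Hence $\varrho$ is 1-Lipschitz.

*The residual is small in every direction.* Fix a unit vector $u$. On gradients of smooth Lipschitz functions, the linear functional $\nabla f\mapsto\mathbb E[\langle u,\xi\rangle f(\xi)]$ has $L^2$-norm at most $\sqrt\beta$. By the Riesz representation theorem there is a vector field $\tau$ with

$$\mathbb E[\langle u,\xi\rangle f(\xi)]=\mathbb E\langle\tau(\xi),\nabla f(\xi)\rangle,\qquad \mathbb E|\tau(\xi)|^2\le\beta .$$

Linear functions $f$ show that $\mathbb E\tau(\xi)=u$.

Now take $f=\langle u,\varrho\rangle$, so that $|\nabla f|\le1$. Apply the identity to each $\xi_l$ with the other variables fixed, and integrate by parts in $Z$. This gives

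$$\mathbb Ef(W)^2=\mathbb E[\langle u,Z-S\rangle f(W)]=\mathbb E\Big\langle u-\frac1L\sum_l\tau(\xi_l),\,\nabla f(W)\Big\rangle\le\sqrt{\beta/L}.$$

Moreover, $\mathbb Ef(W)^4\le\mathbb E\langle u,Z-S\rangle^4\le C$ by (c). The Cauchy–Schwarz inequality yields $\mathbb E|f(W)|^3\le C(\beta/L)^{1/4}$. Given $\eta>0$, we can therefore fix $L=L(\beta,\eta)$ so that

$$\mathbb E|\langle u,\varrho(W)\rangle|^3\le\eta^3\qquad\text{for all unit vectors }u. \tag{11}$$

*A matrix of residuals has small norm.* Below, $o(1)$ tends to zero as $d\to\infty$, at a rate depending only on $\beta$ and $\eta$. Let $W_1,\dots,W_{2d}$ be independent copies of $W$. By (11), the centred vector $\varrho(W)/\eta$ has a covariance matrix $\Theta\preceq I$. Take further independent vectors $Z_i'\sim N(0,I-\Theta)$. Then the vectors

$$V_i=\varrho(W_i)/\eta+Z_i'$$

satisfy the assumptions of (e).

The Gaussian matrix with columns $Z_i'$ has norm at most $3\sqrt d$ with probability $1-o(1)$. Since $\mathbb E|\varrho(W)|\le\eta\sqrt d$, fact (d) gives $\max_i|\varrho(W_i)|\le2\eta\sqrt d$ with probability $1-o(1)$. On these events, $\max_i|V_i|\le5\sqrt d$. By (e), with probability $1-o(1)$,

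$$\big\|[\varrho(W_1),\dots,\varrho(W_{2d})]\big\|\le C\eta\sqrt d. \tag{12}$$

*Passage to $\mathcal M(K)$.* Keep $d+1$ of the vectors $W_i$, relabelled $W_0,\dots,W_d$. Let $\mathbf W$ and $\mathbf a$ be the matrices with columns $W_i$ and $a(W_i)$. Let $\bar a$ be the average of the columns of $\mathbf a$. These columns are independent and centred, so $\mathbb E|\bar a|^2\le d/(d+1)$. Thus $|\bar a|\le2$ with probability at least $3/4$.

The matrix $H=[v_0,\dots,v_d]/\sqrt{d+1}$ has orthonormal rows. For $M=2\mathbf aH^T/\sqrt d$ and $|\bar a|\le2$ we find

$$Mv_i=2\sqrt{\tfrac{d+1}d}\,\big(a(W_i)-\bar a\big)\in\lambda K,\qquad \lambda=3(\sqrt L+2/c_0).$$

Define

$$\phi(\mathbf W)=\operatorname{dist}\big(\mathbf WH^T/\sqrt d,\ \lambda\mathcal M(K)\big).$$

The columns of $\mathbf W-2\mathbf a$ are the residuals $\varrho(W_i)$. By (12), $\phi(\mathbf W)\le C\eta$ with probability at least $3/4-o(1)$. The function $\phi$ is $d^{-1/2}$-Lipschitz, so its variance is at most $2\beta/d$. A mean and a median differ by at most the standard deviation. For large $d$, therefore,

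$$\mathbb E\phi(\mathbf W)\le C\eta+\sqrt{2\beta/d}.$$

Finally, $\phi$ is convex, and $\mathbf W$ is the sum of a standard Gaussian matrix $\mathbf Z$ and an independent centred matrix. Hence $\mathbb E\phi(\mathbf Z)\le\mathbb E\phi(\mathbf W)$. The matrix $\mathbf ZH^T/\sqrt d$ is distributed as $G$. It remains to choose $\eta$ small and then $d_1$ large. ∎

**Theorem 2.** *For every $\beta\ge1$ there is a number $\Gamma(\beta)$, independent of the dimension, with the following property. Let $\xi\in\mathbb R^d$ be centred and log-concave, with support $K$, covariance matrix $\Sigma\succeq I$ and Poincaré constant at most $\beta$. Then $\Gamma(\beta)K$ contains the unit ball and an isotropic simplex.*

*Proof.* Testing the Poincaré inequality on linear functions gives $\Sigma\preceq\beta I$. The vector $\Sigma^{-1/2}\xi$ is isotropic, with support $K'=\Sigma^{-1/2}K$ and Poincaré constant at most $\beta$. In particular, $K$ contains the ball of radius $c_0$.

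Take $\lambda$ and $d_1$ from Lemma 4 with $\varepsilon=\varepsilon_0/\sqrt\beta$, and put $d_2=\max(d_0,d_1)$. If $d<d_2$, every isotropic simplex lies in $(\sqrt{d_2}/c_0)K$.

Let $d\ge d_2$. The matrix $\Sigma^{1/2}G$ is distributed as $G$ plus an independent centred Gaussian matrix, and $\mathcal M(K)=\Sigma^{1/2}\mathcal M(K')$. By Jensen's inequality,

$$\mathbb E\operatorname{dist}(G,\lambda\mathcal M(K))\le\mathbb E\operatorname{dist}(\Sigma^{1/2}G,\lambda\mathcal M(K))\le\sqrt\beta\;\mathbb E\operatorname{dist}(G,\lambda\mathcal M(K'))\le\varepsilon_0 .$$

Theorem 1 now provides an isotropic simplex in $3\lambda K$. We may take $\Gamma(\beta)=\max(3\lambda,\sqrt{d_2}/c_0)$. ∎

**Corollary 1.** *Let $\mu$ be a log-concave probability measure with a density on $\mathbb R^d$, mean $b$ and support $K$. There are nodes $x_0,\dots,x_d\in b+C(K-b)$ such that*

$$\int f\,d\mu=\frac1{d+1}\sum_{i=0}^df(x_i)$$

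*for every polynomial $f$ of degree at most two. No formula with fewer nodes is exact for these polynomials.*

*Proof.* After an affine change of variables, $\mu$ is isotropic and exactness is the same as (2). Apply Theorem 2 and (f). The number of nodes is minimal because the second moment matrix of $(1,x)$ has rank $d+1$. ∎

**Theorem 3.** *Let $X$ be a log-concave random vector in $\mathbb R^n_+$ with mean $b$ and covariance matrix $\Sigma$ of rank $d\ge1$. Write $X=b+T_0\xi$ with an isotropic $\xi\in\mathbb R^d$, and let $\beta$ bound the Poincaré constant of $\xi$. Then $bb^T+s\Sigma$ has minimal cp-rank for*

$$0\le s\le\big(80\,\Gamma(\beta)\big)^{-2}.$$

*In particular, by (f), (1) holds with an absolute constant.*

*Proof.* The case $s=0$ is trivial, as is (1) for $\Sigma=0$. For $s>0$ put $T=\sqrt s\,T_0$, so that $TT^T=s\Sigma$. Since $X\ge0$, we have $T_0y\ge-b$ on the support $K$ of $\xi$. Hence

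$$b+80Ty\ge0\qquad\text{for all }y\in\Gamma(\beta)K. \tag{13}$$

The same then holds with $20$ in place of $80$, and Theorem 2 and Lemma 1 apply. ∎

In the next two corollaries the Poincaré constant is explicit, so (f) is not used. The first one measures what a single extra column from the cone of the given columns can achieve.

**Corollary 2.** *There is an absolute constant $C$ with the following property. Let $B\in\mathbb R^{n\times m}$ be non-negative, and let $b=Bu$ with all $u_i\ge1$. Then $BB^T+t\,bb^T$ has cp-rank equal to $\operatorname{rank}B$ for every $t\ge C$.*

*Proof.* We may assume that $B\ne0$. Let $\zeta$ be uniform on $[-1,1]^m$. The vector $X=B(u+\zeta)$ is non-negative and log-concave, with mean $b$ and covariance matrix $BB^T/3$. We can take $\xi=\sqrt3\,U^T\zeta$, where the columns of $U$ are an orthonormal basis of the row space of $B$.

The uniform distribution on $[-1,1]$ has Poincaré constant $4/\pi^2$. By (d), that of $\xi$ is at most $12/\pi^2<2$. Apply Theorem 3 with $\beta=2$ and $s=3/t$. ∎

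**Corollary 3.** *There is an absolute constant $c>0$ such that $bb^T+\Sigma$ has minimal cp-rank whenever $b>0$ and $0\preceq\Sigma\preceq c\operatorname{diag}(b)^2$. In particular, let $A\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a positive unit eigenvector $p$ for $\lambda_1>0$. Then $A$ has minimal cp-rank if*

$$\lambda_2\le c\,\lambda_1\min_ip_i^2 .$$

*Proof.* The second statement follows from the first with $b=\sqrt{\lambda_1}\,p$. For the first, a diagonal scaling reduces the problem to $b=\mathbf 1$, the vector of ones. We may assume that $d=\operatorname{rank}\Sigma\ge1$. Write $\Sigma=cT_0T_0^T$, where $T_0\in\mathbb R^{n\times d}$ has rows $t_j^T$ and $\|T_0\|\le1$.

Let $y\in\mathbb R^d$ have a density proportional to

$$e^{-\Psi(y)}=e^{-|y|^2/2}\prod_{j=1}^n\big(1-\langle t_j,y\rangle^2\big)_+^3 .$$

This density is even, log-concave, compactly supported and of class $C^2$. Its Poincaré constant is at most $1$ by (c). Inside its support,

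$$\nabla^2\Psi=I+\sum_j\omega(\langle t_j,y\rangle)\,t_jt_j^T,\qquad \omega(x)=\frac{6(1+x^2)}{(1-x^2)^2}.$$

For $t_j\ne0$, the density of $\langle t_j,y\rangle$ is $(1-x^2)_+^3$ times an even log-concave function. The latter is non-increasing in $|x|$, whereas $\omega$ increases. Chebyshev's correlation inequality gives

$$\mathbb E\,\omega(\langle t_j,y\rangle)\le\frac{\int_{-1}^16(1-x^4)\,dx}{\int_{-1}^1(1-x^2)^3\,dx}=\frac{21}2 .$$

Since $\sum_jt_jt_j^T\preceq I$, integration by parts yields

$$\mathbb E\,\nabla\Psi\nabla\Psi^T=\mathbb E\,\nabla^2\Psi\preceq12I.$$

It also yields $\mathbb E[\langle u,y\rangle\langle u,\nabla\Psi\rangle]=1$ for unit vectors $u$. By the Cauchy–Schwarz inequality, $\mathbb E\langle u,y\rangle^2\ge1/12$.

Thus Theorem 2 applies to $\xi=\sqrt{12}\,y$ with $\beta=12$. On the support of $\xi$, all entries of $T_0\xi$ have modulus at most $\sqrt{12}$. If $\sqrt{12c}\;\Gamma(12)\le1/80$, then $T=\sqrt c\,T_0$ satisfies (13), and Lemma 1 completes the proof. ∎

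When $T_0$ has orthonormal columns, the same proof and (3) show that every $d$-dimensional subspace of $\mathbb R^n$ has an orthonormal basis with all entries at most $C/\sqrt d$ in modulus. For bounded orthonormal systems in particular function spaces, see (Bourgain, 1985; Marzo and Ortega-Cerdà, 2015).

The factorizations above can be found from $b$ and $T$ alone, without knowledge of the distribution. By (13), the polyhedron

$$\mathcal K=\{M: b+80TMv_i\ge0\text{ for all }i\}$$

contains $\Gamma(\beta)\mathcal M(K)$. For $d<d_2$ it contains all orthogonal matrices, and for $d\ge d_2$ it satisfies the hypothesis of Theorem 1. It also contains every $M$ with $\|M\|\le d^{-1/2}$. Hence $O_j\in4\mathcal K$ after $O(\log d)$ steps of (10), which is what Lemma 1 requires. Each step is a semidefinite feasibility problem, and each random start succeeds with probability at least $1/4$. Figure 1 collects the steps.

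> **input:** $b$ and $T$ as in the proof of Theorem 3 or Corollary 3
>
> 1. Draw a uniform orthogonal matrix $O=O_0$ and find a nearest point $M_0\in2\mathcal K$.
> 2. While $O_j\notin4\mathcal K$, solve (9) for $R_j=O_j-M_j$ and update by (10). Return to Step 1 if (9) is infeasible or $\|R_j\|>2^{-j}/(6\Lambda^2)$.
> 3. Put $x_i=O_jv_i$.
> 4. If $b$ is outside the range of $T$, return the factorization (4). Otherwise return the factor with $d$ columns from the proof of Lemma 1.

Fig. 1. Construction of a factorization with $\operatorname{rank}A$ columns.

## 5. Illustrative Examples

The first example shows the reduction of Section 2 and the need for a restriction on $c$ in Corollary 3. For $s>0$, let $\rho=\sqrt{s/2}$ and

$$T=\rho\begin{bmatrix}1&0\\0&1\\-1&0\\0&-1\end{bmatrix},\qquad A_s=\mathbf 1\mathbf 1^T+TT^T .$$

Then $\|TT^T\|=s$ and $\operatorname{rank}A_s=3$. The set $\{y:\mathbf 1+Ty\ge0\}$ is a square. With $\alpha_\pm=(\sqrt3\pm1)/2$, the points $(1,1)$, $(-\alpha_+,\alpha_-)$ and $(\alpha_-,-\alpha_+)$ form an isotropic simplex. Formula (4) gives $A_s=BB^T$ with

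$$B=\frac1{\sqrt3}\begin{bmatrix}1+\rho&1-\rho\alpha_+&1+\rho\alpha_-\\1+\rho&1+\rho\alpha_-&1-\rho\alpha_+\\1-\rho&1+\rho\alpha_+&1-\rho\alpha_-\\1-\rho&1-\rho\alpha_-&1+\rho\alpha_+\end{bmatrix}.$$

This factor is non-negative for $s\le8-4\sqrt3\approx1.07$.

At $s=2$ we have $A_2=\sum_i(e_i+e_{i+1})(e_i+e_{i+1})^T$, with indices modulo $4$. The graph of $A_2$ is a four-cycle, and a column of a non-negative factor can cover only one edge. The cp-rank is therefore $4$. For $s>2$ the matrix has negative entries. Padding $T$ with zero rows shows that Corollary 3 fails for $c>2$ in every order $n\ge4$.

The second example shows that log-concavity cannot be dropped from (1). Let $A=BB^T$ be a Barioli–Berman matrix of rank $k\ge3$ and cp-rank $k(k+1)/2-1$, with non-negative columns $b_1,\dots,b_m$. Let $X$ take each value $\sqrt{m/\delta}\,b_i$ with probability $\delta/m$, and let it vanish otherwise. Then $\mathbb EXX^T=A$ and $b=\mathbb EX=\sqrt{\delta/m}\,B\mathbf 1$. For fixed $s\in(0,1]$,

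$$bb^T+s\Sigma=sA+(1-s)bb^T\longrightarrow sA\qquad(\delta\to0).$$

These matrices are completely positive and have rank $k$. The matrices of cp-rank at most a given number form a closed set. For small $\delta$, the cp-rank of $bb^T+s\Sigma$ is thus still $k(k+1)/2-1$.

## 6. Conclusion

For a non-negative log-concave vector, multiplying the covariance by a small absolute constant makes the cp-rank of the second moment matrix equal to its rank. For general non-negative vectors, no fixed factor lowers the Barioli–Berman bound at all. The constants produced by the proof are far from practical and have not been optimized. We have not decided whether (1) holds for $s=1$, nor whether the nodes in Corollary 1 can always be placed in $K$ itself.
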